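# The Exact Approximation Threshold of High Dimensional $k$-Center Clustering With Arbitrary Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection reduces Euclidean $k$-center clustering with outliers to $O(\log n)$ dimensions, but the reduced instance still has to be solved. We determine how well it can be solved in time $f(k)\,\mathrm{poly}(n,d)$, when the number of outliers is unrestricted and no extra center or outlier is allowed. The answer is an explicit constant $\lambda_c\approx1.4652$. For every fixed ratio above $\lambda_c$, we give a deterministic algorithm running in time $k^{O(k)}n^{O(1)}d$. To our knowledge, the best previous ratio was $2$. Every ratio below $\lambda_c$ is W[1]-hard, even in $O(\log n)$ dimensions. When the centers must come from a given set, the threshold is exactly $\sqrt{2+\sqrt2}$. Consequently, unless FPT = W[1], no efficient method can reduce the dimension to $o(\log n)$ and recover a solution with loss below $\lambda_c$, even if the method is nonlinear and data-aware.

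## 1 Introduction

A standard first step for a high dimensional geometric problem is to apply the *Johnson-Lindenstrauss (JL) transform*.

**Lemma 1** (Johnson and Lindenstrauss, 1984; Engebretsen et al., 2002). *For any $n$ points in $\mathbb R^d$ and any fixed $\epsilon\in(0,1)$, one can compute in deterministic polynomial time a map into $O(\epsilon^{-2}\log n)$ dimensions that preserves their pairwise distances within a factor $1\pm\epsilon$.*

Ding et al. (2020) showed that this step remains valid when an attacker places outliers anywhere in the space. They project the data, call a black box on the image, and lift its answer to $\mathbb R^d$ by sparse convex combinations. For $k$-center clustering with outliers, this loses only a factor $1+O(\epsilon)$. They also asked what data-aware methods, such as PCA and feature selection, can guarantee in the presence of outliers.

Their framework leaves the combinatorial difficulty inside the black box, and this raises two questions. **How good can an efficient black box be? Could a stronger dimension reduction remove the difficulty?** Ratios below $1.82$ are NP-hard even in the plane when $k$ is large (Feder and Greene, 1988). To isolate the effect of the dimension and the outliers, we therefore allow running time $f(k)\,\mathrm{poly}(n,d)$, called *FPT time*. Without outliers, FPT time suffices for ratio $1+\epsilon$ in every dimension (Bădoiu et al., 2002).

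### 1.1 Our Contributions

Let $\Omega=\{(x,a): x,a\ge0,\ (x-a)^2+a^2\le1\}$, and define
$$
\theta=\max_{(x,a)\in\Omega}\frac{xa}{1+\sqrt{x^2+a^2}},\qquad \lambda_c=1+\theta\approx1.4652,\qquad \lambda_s=\sqrt{2+\sqrt2}\approx1.8478 .
$$
We prove that $\lambda_c$ and $\lambda_s$ are the exact FPT approximation thresholds of the following two problems.

| Euclidean problem with outliers | Previous ratio (polynomial time) | FPT ratio (Theorem 1) | W[1]-hard ratio (Theorem 2) |
|---|---|---|---|
| $k$-center (centers anywhere) | $2$ | $\lambda_c+\epsilon$ | $\lambda_c-\epsilon$ |
| $k$-supplier (centers from a given set) | $1+\sqrt3$ | $\lambda_s+\epsilon$ | $\lambda_s-\epsilon$ |

The second question has the same threshold. For any loss below $\lambda_c$, the logarithmic dimension of Ding et al. is optimal among all FPT-time methods of reduction and recovery (Corollary 1). For any loss above $\lambda_c$, our algorithm solves the instance directly.

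**The main obstacle is the overlap between balls.** It is easy to find balls that are individually as populous as the optimal ones. But if they share even one point too many, the outlier budget is exceeded. We show that overlaps which are hard to avoid can always be paid for. The algorithm has three steps.

1. Guess a few points of each optimal cluster. These define *cores* that every remaining candidate ball covers after a small enlargement.
2. For each cluster, find a short list of populous candidate balls in which no point outside the cores is frequent.
3. Choose one ball from each list, enlarge all of them, and move **one** of them so that it gains as many points as the overlaps lose.

The third step rests on a geometric lemma about two families of unit balls in which every ball of one family meets every ball of the other. The constant $\theta$ is the distance that one ball may have to move. The extremal configuration of this lemma also gives the hardness result.

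### 1.2 Other Related Works

**$k$-center clustering with outliers.** Charikar et al. (2001) obtained ratio $3$ in general metrics, and Chakrabarty et al. (2016) improved it to $2$. Lee et al. (2022) obtained $1+\sqrt3$ for Euclidean $k$-supplier with outliers. Enumerating coresets (Bădoiu et al., 2002; Bădoiu and Clarkson, 2003) gives ratio $1+\epsilon$ for Euclidean $k$-center with outliers, but takes time $n^{O(k/\epsilon)}d$. The FPT algorithms of Goyal and Jaiswal (2021), and those of Agrawal et al. (2023) for $k$-median and $k$-means, take the number of outliers as a second parameter.

The closest hardness result is due to Abbasi et al. (2024). For discrete Euclidean $k$-center without outliers, they proved W[1]-hardness below $\sqrt{3/2}$ in logarithmic dimension, and gave an approximation scheme in sublogarithmic dimension.

**Partial covering.** Jain et al. (2023) showed that one extra set suffices to meet a covering target in FPT time in biclique-free set systems. Kundu et al. (2026) studied partial covering under bounded VC dimension and bounded semi-ladder index. Our first two steps are in the spirit of these works, combined with the coreset potential of Bădoiu et al. (2002). The third step is what lets us avoid an extra ball.

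Our reduction builds on the degree padding for partial vertex cover (Guo et al., 2007) and on the usual representation of an edge by a sum of two basis vectors (e.g., Awasthi et al., 2015). The limit argument in Lemma 4 follows the method of spreading models (Brunel and Sucheston, 1974). Its orthogonal decomposition is a second-moment analogue of the representation of exchangeable arrays (Aldous, 1981).

## 2 Preliminaries

We write $\mathbb B(c,r)$ for the closed ball with center $c$ and radius $r$. The minimum enclosing ball of $S$ is $\mathtt{MEB}(S)$, and its radius is $\mathtt{rad}(S)$. Input points may coincide, and copies are counted as distinct elements.

**Definition 1 ($k$-Center Clustering with Outliers).** The input consists of $n$ points $P$ in $\mathbb R^d$ and integers $k$ and $t\le n$. The task is to cover at least $t$ points of $P$ by $k$ balls of the smallest common radius $r_{opt}$.

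**Definition 2 ($k$-Supplier with Outliers).** The task is the same, but the centers must belong to a finite set $F\subset\mathbb R^d$ given in the input.

**Approximation ratio.** A $\lambda$-approximate solution covers at least $t$ points with $k$ balls of radius at most $\lambda r_{opt}$. Running times count arithmetic operations.

**The constant $\theta$.** On $\Omega$ we have $a\le1$. Since $x^2+2a^2\ge2\sqrt2\,xa$, we also have
$$
1+2xa\le 2+\sqrt2 . \tag{1}
$$
Combining (1) with $x^2+a^2\ge2xa$ bounds $\theta$ from above, and the point $(1.28,0.94)\in\Omega$ bounds it from below:
$$
0.46<\theta<0.473 . \tag{2}
$$
The proofs need no finer estimate.

### 2.1 Sparse Approximation Algorithms

**Proposition 1** (Bădoiu and Clarkson, 2003). *Every finite nonempty $S\subset\mathbb R^d$ has a subset $T$ of at most $\lceil2/\epsilon\rceil$ points such that $S$ lies within distance $(1+\epsilon)\mathtt{rad}(S)$ of the center of $\mathtt{MEB}(T)$.*

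For $k$-center, we let $F$ be the set of centers of $\mathtt{MEB}(T)$ over all nonempty $T\subseteq P$ with $|T|\le\lceil2/\epsilon\rceil$. Then $|F|=n^{O(1/\epsilon)}$, and restricting the centers to $F$ costs a factor of at most $1+\epsilon$.

The next two lemmas are standard. We include their short proofs.

**Lemma 2.** *Let $\mathtt{MEB}(Q)=\mathbb B(o,\rho)$.*

1. *Every point $y$ satisfies $\max_{q\in Q}\|y-q\|^2\ge\rho^2+\|y-o\|^2$.*
2. *If $\|p-o\|>\rho+\epsilon$, then $\mathtt{rad}(Q\cup\{p\})^2\ge\rho^2+\epsilon^2/4$.*
3. *The value $\rho^2$ is the maximum of $\frac12\sum_{q,q'}\alpha_q\alpha_{q'}\|q-q'\|^2$ over probability vectors $\alpha$ on $Q$.*

*Proof.* For every probability vector $\alpha$,
$$
\sum_q\alpha_q\|y-q\|^2=\Big\|y-\sum_q\alpha_qq\Big\|^2+\frac12\sum_{q,q'}\alpha_q\alpha_{q'}\|q-q'\|^2 .
$$
The center $o$ is a convex combination of points of $Q$ at distance exactly $\rho$ from it. These two facts give parts 1 and 3.

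For part 2, let the new ball have radius $\rho'$, and let its center be at distance $h$ from $o$. Then $\rho'^2\ge\rho^2+h^2$ and $\rho'\ge\rho+\epsilon-h$. Use the first bound if $h\ge\epsilon/2$, and the second otherwise. ∎

The following lemma uses the reweighting method of Brönnimann and Goodrich (1995).

**Lemma 3 (hit or spread).** *Let $\mathcal S$ be a family of subsets of an $n$-element set, with $n\ge2$, and let $\delta\in(0,1)$. In time $\mathrm{poly}(n,|\mathcal S|,1/\delta)$ one can find either*

- *a set of $O(\delta^{-1}\log(|\mathcal S|+2))$ elements that meets every member of $\mathcal S$, or*
- *a list of $T=\lceil 2\delta^{-1}\log_2n\rceil$ members of $\mathcal S$, with repetitions allowed, such that each element lies in at most $\delta T$ of them.*

*Proof.* Give every element weight $1$. In each of $T$ rounds, append to the list a member carrying at most a $\delta/4$ fraction of the total weight, and double the weights of its elements.

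If all rounds succeed, an element doubled $j$ times satisfies $2^j\le n(1+\delta/4)^T\le2^{\delta T}$. If a round fails, every member carries more than a $\delta/4$ fraction of the weight. By averaging, every nonempty subfamily then has an element lying in a $\delta/4$ fraction of its members. The greedy algorithm thus finds the required hitting set. ∎

## 3 $k$-Center Clustering with Outliers

We begin with the geometric result. An *$N$-array* consists of row centers $c_u$, column centers $c'_v$, points $p_{uv}$ for $u,v\in\{1,\dots,N\}$, and two anchors $o,o'$. They lie in a Euclidean space of any dimension and satisfy, for all $u$ and $v$,
$$
\|p_{uv}-c_u\|\le1,\qquad \|p_{uv}-c'_v\|\le1,\qquad \|o-c_u\|\le4,\qquad \|o'-c'_v\|\le4 .
$$
Row $u$ consists of $c_u$ and the points $p_{uv}$, and columns are defined likewise. *Transposing* exchanges rows with columns and $o$ with $o'$. An affine combination is *$N$-simple* if its coefficients are fractions whose numerators and denominators are at most $N$ in absolute value.

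**Lemma 4 (capturing an overlap).** *For every $\epsilon>0$ there is an $N$ such that every $N$-array, possibly after transposing, has rows $w<u$ and a column $v$ with both of the following properties.*

**(a)** *Some $N$-simple affine combination $y$ of the row centers and the points $p_{u'v'}$ with $v'\ne v$ satisfies*
$$
\|y-c_w\|<\theta+\epsilon,\qquad \|y-o\|<\|c_w-o\|+\epsilon,\qquad \|y-p_{uv}\|<\lambda_c+\epsilon .
$$

**(b)** $\|c_w-p_{uv}\|<\lambda_s+\epsilon$.

Thus the ball of row $w$ can reach an overlap point of another row, using a center that is built without looking at that point's column.

*Proof.* Suppose there is a counterexample for every $N$.

**Passing to a limit.** Translate each counterexample so that $o$ is the origin. All its points then have norm at most $10$. Fix an integer $h$. Color each choice of two rows and two columns by the Gram matrix of the corresponding $2$-array, rounded to precision $1/h$. By the product Ramsey theorem (Graham et al., 1990), for large $N$ there are $2h+1$ rows and $2h+1$ columns on which this coloring is constant. Index them by $-h,\dots,h$, in their original order.

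Let $h\to\infty$, and pass to a subsequence along which every inner product converges. The limit is the Gram matrix of an array in a Hilbert space, with rows and columns indexed by $\mathbb Z$. Its inner products are invariant under increasing reindexings of the rows, and separately of the columns.

It suffices to prove (a) and (b) in this array, with $\epsilon=0$, with non-strict inequalities, and with $y$ in the closed affine hull of the permitted points. Indeed, a finite rational affine combination close to $y$ then satisfies the strict inequalities. These involve finitely many inner products, so they also hold in counterexamples with arbitrarily large $N$. For large $N$ the combination is $N$-simple, which is a contradiction.

**Means.** Consider a sequence $(\xi_j)_{j\in\mathbb Z}$ whose squared norms all equal $\kappa+\sigma^2$ and whose distinct terms all have inner product $\kappa$. Its averages over finite index sets $I$ and $J$ are at squared distance at most $\sigma^2(1/|I|+1/|J|)$. Hence averages over large sets converge to a common limit $\bar\xi$, which we call the *mean*. The vectors $\xi_j-\bar\xi$ are pairwise orthogonal and have norm $\sigma$.

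Let $\bar c$ be the mean of the row centers. Let $m_u$ be the mean of $(p_{uv})_v$, and $m'_v$ the mean of $(p_{uv})_u$. The sequences $(m_u)$ and $(m'_v)$ have the same mean $m$, namely the limit of the averages of $p_{uv}$ over large squares. Put
$$
x=\|c_u-\bar c\|,\qquad a=\|m_u-m\|,\qquad a'=\|m'_v-m\|,\qquad V=\|p_{uv}-m_u\|^2 .
$$
These numbers do not depend on $u$ or $v$. By transposing if necessary, assume $a\le a'$. Averaging $p_{uv}-m_u$ over $u$ gives $m'_v-m$ in the limit, so
$$
V\ge a'^2\ge a^2. \tag{3}
$$

**Orthogonality.** We claim that $c_u-\bar c$ and $m_u-m$ are orthogonal to every array point $\eta$ outside row $u$. Suppose $\eta$ lies in an earlier row or in no row. Then $\langle c_j-\bar c,\eta\rangle$ has the same value for all $j\ge u$, and Bessel's inequality forces this value to be zero. If $\eta$ lies in a later row, use $j\le u$ instead. The argument for $m_u-m$ is identical.

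Since means can be computed without any given row, these two vectors are also orthogonal to $\bar c$, to $m$, and to $m_w$ for $w\ne u$. In the same way, $p_{uv}-m_u$ is orthogonal to every array point outside column $v$. It is therefore orthogonal to $\bar c$, to $m$, and to every $c_w$ and $m_w$.

It follows that
$$
1\ge\|p_{uv}-c_u\|^2\ge V+\|m-\bar c\|^2+(x-a)^2. \tag{4}
$$
By (3) and (4), $(x,a)\in\Omega$.

**The move.** Fix any $w<u$ and any $v$. Let $D=\sqrt{x^2+a^2}$. For $s\in[0,1]$, set
$$
y=\bar c+(1-s)(c_w-\bar c)+s(m_u-m).
$$
This point lies in the required closed affine hull, because the means can be computed without column $v$. Orthogonality and (4) give
$$
\begin{aligned}
\|y-c_w\|&=sD,\\
\|y-o\|^2-\|c_w-o\|^2&=s\,(sD^2-2x^2),\\
\|y-p_{uv}\|^2&=V+\|m-\bar c\|^2+(1-s)^2D^2\\
&\le1+2xa-2sD^2+s^2D^2 .
\end{aligned}
$$
Taking $s=0$ and using (1) proves (b). If $x\le0.55$, the same choice proves (a), since $1+2xa\le2.1<\lambda_c^2$.

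If $x>0.55$, take $s=\theta/D<1$. Then $\|y-c_w\|=\theta$. By (2), $sD^2=\theta D\le0.473\sqrt{x^2+1}\le2x^2$, so the distance to $o$ does not increase. Finally, the definition of $\theta$ gives $xa\le\theta(1+D)$, and hence
$$
\|y-p_{uv}\|^2\le1+2xa-2\theta D+\theta^2\le(1+\theta)^2 . \qquad ∎
$$

### 3.1 Paying for the Overlaps

Fix $\epsilon\in(0,0.04]$ and $k\ge2$. Let $\lambda=\lambda_c+\epsilon$ for $k$-center, and $\lambda=\lambda_s+\epsilon$ for $k$-supplier.

Let $R\subseteq P$. An *item* is a pair $(c,S)$ with $c\in F$ and $S\subseteq R\cap\mathbb B(c,1)$. For each $i\le k$, suppose we have a nonempty list $L_i$ of items and a *core* $A_i$, which is either empty or a ball $\mathbb B(o_i,\rho_i+\epsilon)$. We require two properties.

- **(L1)** Each point of $R$ belongs to at most a $\delta$ fraction of the sets in $L_i$.
- **(L2)** If $A_i\neq\emptyset$, every center $c$ in $L_i$ satisfies $\|c-o_i\|^2+\rho_i^2\le1$.

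Property (L2) implies $\|c-o_i\|+\rho_i\le\sqrt2$. Therefore
$$
A_i\subseteq\mathbb B(c,\sqrt2+\epsilon)\subseteq\mathbb B(c,\lambda). \tag{5}
$$

**Lemma 5 (compensation).** *There is a constant $C=C(\epsilon)\ge4$ such that the following holds for $\delta=k^{-C}$. One can choose items $(c_j,S_j)\in L_j$ for $j\le k$, an index $i$, and a point $y$ such that the balls of radius $\lambda$ around $y$ and the centers $c_j$, $j\ne i$, cover all the cores and at least $\sum_j|S_j|$ points of $R$. For $k$-supplier, $y$ belongs to $F$.*

*Proof.* Let $I=(c,S)$ be an item of $L_i$, and write $S(I)=S$. Call $y$ *admissible* for $I$ if $\mathbb B(y,\lambda)\supseteq\mathbb B(c,1)\cup A_i$. For $k$-supplier, we also require $y\in F$. By (5), $c$ itself is admissible. Define the *gain*
$$
g(I)=\max_{y\text{ admissible}}\big|(R\cap\mathbb B(y,\lambda))\setminus S\big|,
$$
and fix a set $\Gamma(I)=(R\cap\mathbb B(y,\lambda))\setminus S$ attaining the maximum. Two items $I,J$ from different lists form a *bad pair* if
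$$
|S(I)\cap S(J)|>\max\{g(I),g(J)\}/k^2 .
$$

**Bad pairs are rare.** Fix two lists. Let $\beta$ be the probability that independent uniform items from them form a bad pair. We show that $\beta\le1/k^2$.

Take $N$ from Lemma 4. Let $\Lambda=\Lambda(N)$ bound the number of $N$-simple combinations of $N^2+N$ points. Independently draw $I_1,\dots,I_N$ from the first list and $J_1,\dots,J_N$ from the second. Whenever $S(I_u)\cap S(J_v)$ is nonempty, draw $p_{uv}$ uniformly from it, using fresh randomness. Two applications of Jensen's inequality show that all $N^2$ pairs are bad with probability at least $\beta^{N^2}$.

In that event, the centers and the points $p_{uv}$ form an $N$-array. The anchor of each side is the center of its core, or any one of its sampled centers if the core is empty. Sort the rows and the columns by nondecreasing gain, and apply Lemma 4.

For $k$-center, the point $y$ of part (a) is admissible for $I_w$. Its ball contains $\mathbb B(c_w,1)$ because $1+\theta+\epsilon=\lambda$, and it contains the core because $\sqrt2+2\epsilon\le\lambda$. For $k$-supplier, take $y=c_w$ and use part (b). In both cases the following event, or its transpose, occurs for some $w\ne u$ and some $v$, in the original numbering:

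> $\mathcal E_{wuv}$: we have $g(I_w)\le g(I_u)$, the pair $(I_u,J_v)$ is bad, and $p_{uv}\in\mathbb B(y,\lambda)$ for some $y$ that is admissible for $I_w$ and is an $N$-simple combination of the row centers and the drawn points outside column $v$.

We now bound the unconditional probability of $\mathcal E_{wuv}$. The item $I_w$ is independent of $(I_u,J_v,p_{uv})$. By (L1), the probability that $p_{uv}\in S(I_w)$ is at most $\delta$.

For the remaining case, condition on all items except $J_v$ and on all drawn points outside column $v$. This determines at most $\Lambda$ possible admissible points $y$. Their balls together contain a set $Y$ of at most $\Lambda g(I_w)$ points of $R\setminus S(I_w)$, and the event requires $p_{uv}\in Y$. We may therefore assume $0<g(I_w)\le g(I_u)$.

A fixed $q\in Y$ lies in $S(J_v)$ with probability at most $\delta$. If $(I_u,J_v)$ is bad, then $p_{uv}$ is drawn from more than $g(I_w)/k^2$ points. Thus the probability that the pair is bad and $p_{uv}=q$ is at most $\delta k^2/g(I_w)$. Summing over $Y$ gives
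$$
\Pr[\mathcal E_{wuv}]\le\delta(1+\Lambda k^2).
$$
A union bound yields $\beta^{N^2}\le2N^3\delta(1+\Lambda k^2)$. Since $N$ and $\Lambda$ depend only on $\epsilon$, and $k\ge2$, a sufficiently large $C(\epsilon)$ gives $\beta\le1/k^2$.

**Choosing the items.** Draw one item $I_j=(c_j,S_j)$ from each list, uniformly and independently. The probability that some pair is bad is at most $\binom k2/k^2<1/2$.

Given $I_j$, the other sets cover at most $k\delta\,g(I_j)$ points of $\Gamma(I_j)$ in expectation. By Markov's inequality, they cover more than half of $\Gamma(I_j)$ with probability at most $2k\delta$. The sum over $j$ is at most $2k^2\delta\le1/2$. Hence some outcome avoids all of these events.

In that outcome, let $I_i$ have the largest gain $g$. Since no pair is bad,
$$
\Big|\bigcup_jS_j\Big|\ge\sum_j|S_j|-\binom k2\frac g{k^2}\ge\sum_j|S_j|-\frac g2 .
$$
Move $c_i$ to the admissible point $y$ that defines $\Gamma(I_i)$. The new ball still covers $S_i$ and $A_i$, and it adds at least $g/2$ points of $R$ outside $\bigcup_jS_j$. The other cores are covered by (5). ∎

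### 3.2 The Algorithm

The case $k=1$ is solved by trying every center in $F$. The case $r_{opt}=0$ is solved by choosing the $k$ most frequent permitted locations. We exclude both below.

> **Algorithm 1: Clustering with outliers**
>
> **Input:** $P$, $k$, $t$, the candidate set $F$, and $\epsilon\in(0,0.04]$. Let $\delta=k^{-C(\epsilon)}$.
>
> For each positive distance $r$ between a point of $F$ and a point of $P$, rescale so that $r=1$ and call Search$(\emptyset,\dots,\emptyset)$.
>
> **Search$(Q_1,\dots,Q_k)$:**
>
> 1. Let $F_i=\{c\in F:Q_i\subseteq\mathbb B(c,1)\}$. Return if some $F_i$ is empty.
> 2. If $Q_i\neq\emptyset$, write $\mathtt{MEB}(Q_i)=\mathbb B(o_i,\rho_i)$ and let $A_i=\mathbb B(o_i,\rho_i+\epsilon)$. Otherwise let $A_i=\emptyset$. Put $R=P\setminus\bigcup_iA_i$.
> 3. For each $i$ and for $W=1,2,\dots$, apply Lemma 3 to those sets $R\cap\mathbb B(c,1)$, $c\in F_i$, that have at least $W$ points. Stop at the first value $W=W_i+1$ that produces a hitting set $H_i$.
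>    - If $W_i\ge1$, let $L_i$ be the list produced for $W=W_i$, with each set paired with its center.
>    - If $W_i=0$, let $L_i$ consist of one item $(c,\emptyset)$ with $c\in F_i$.
> 4. For each $i$, record every $k$-tuple consisting of one point of $F$ and one center from each list $L_j$, $j\ne i$.
> 5. For each $i$ and each $p\in H_i$, call Search with $Q_i$ replaced by $Q_i\cup\{p\}$.
>
> **Output:** the recorded tuple that covers $t$ points with the smallest radius.

Step 3 always stops, because the family is empty when $W=n+1$.

**Theorem 1 (upper bounds).** *For every fixed $\epsilon\in(0,0.04]$, Algorithm 1 deterministically computes*

- *a $(\lambda_c+O(\epsilon))$-approximation for $k$-center clustering with outliers, in time $k^{O_\epsilon(k)}n^{O(1/\epsilon)}d$;*
- *a $(\lambda_s+\epsilon)$-approximation for $k$-supplier with outliers, in time $k^{O_\epsilon(k)}(n|F|)^{O(1)}d$.*

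*Proof.* Consider the iteration in which $r$ is the optimal radius for centers in $F$. After rescaling, some $c_1^*,\dots,c_k^*\in F$ cover at least $t$ points with radius $1$.

Say that a call is *consistent* if $Q_i\subseteq\mathbb B(c_i^*,1)$ for every $i$. The initial call is consistent, and every consistent call passes Step 1.

Any call that passes Step 1 has $\rho_i\le1$ for each nonempty $Q_i$. Every point added to $Q_i$ lies outside the current core $A_i$. By Lemma 2, such a call has $|Q_i|\le1+4/\epsilon^2$. The recursion therefore has depth $O(k/\epsilon^2)$.

Take a deepest consistent call. If $|R\cap\mathbb B(c_i^*,1)|>W_i$ for some $i$, then $H_i$ meets this set, and Step 5 makes a deeper consistent call. Hence $|R\cap\mathbb B(c_i^*,1)|\le W_i$ for every $i$, and so
$$
t\le|P\setminus R|+\sum_iW_i . \tag{6}
$$

The lists satisfy (L1) by Lemma 3 and (L2) by Lemma 2. Every set in $L_i$ has at least $W_i$ points. Lemma 5 thus gives $k$ balls of radius $\lambda$ that cover $P\setminus R$ and at least $\sum_iW_i$ points of $R$. By (6), they cover at least $t$ points.

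For $k$-supplier, Step 4 records their centers, and $r=r_{opt}$.

For $k$-center, apply Proposition 1 to the input points in the moved ball. It replaces $y$ by a point of $F$ and increases the radius by a factor of at most $1+\epsilon$. Step 4 records the resulting tuple. Since $r\le(1+\epsilon)r_{opt}$, the ratio is at most $(1+\epsilon)^2(\lambda_c+\epsilon)$.

**Time complexity.** Put $n'=n|F|$. There are at most $n'$ values of $r$. Every list and hitting set has size $k^{O_\epsilon(1)}\log n'$. For each $r$, the number of calls is therefore $(k\log n')^{O_\epsilon(k)}$, and each call takes time $(k\log n')^{O_\epsilon(k)}(n')^{O(1)}d$. The inequality $(\ln n')^j\le j!\,n'$ gives the stated bounds. ∎

**Remark 1 (one extra center).** With $k+1$ centers, the same search achieves ratio $\frac{1+\sqrt2}2+O(\epsilon)\approx1.2071$ against the $k$-center optimum.

To see this, consider the deepest consistent call. Independently draw one item from each list, and a second item from a list with the largest $W_i$. By (L1), the expected size of the union of their sets is at least
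$$
(1-k\delta)(1+1/k)\sum_iW_i\ge\sum_iW_i .
$$
Replace each of the first $k$ balls $\mathbb B(c_i,1)$ by the smallest ball containing both it and $A_i$. By (L2), the new radius is at most $(1+\sqrt2+\epsilon)/2$. Enumerating all such choices gives the claim by (6).

## 4 The Matching Lower Bounds

**Theorem 2 (lower bounds).** *Unless FPT = W[1], no FPT-time algorithm approximates $k$-center clustering with outliers within a constant less than $\lambda_c$, or $k$-supplier with outliers within a constant less than $\lambda_s$. Both statements hold for $d=O(\log n)$.*

We first describe the construction for $k$-center. Let $(x,a)\in\Omega$ attain $\theta$, and put $D=\sqrt{x^2+a^2}$. The objective defining $\theta$ increases under scaling, so
$$
x^2+2a^2=1+2xa,\qquad xa=\theta(1+D). \tag{7}
$$
The objective is also increasing in each variable, and its value at $(1.16,1)$ is below $0.46$. Since $a\le1$, we have $x>1.16$.

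Fix $1\le\lambda<\lambda_c$ and an integer $\ell>2/(\lambda_c^2-\lambda^2)$. Let $G$ be a graph with $\nu>k$ vertices and edge set $E$. Put $M=|E|+1$ and $M'=\nu^2M$. Let $(e_w)$ be an orthonormal basis indexed by the vertices, and let $c_w=xe_w$ be the intended center for vertex $w$. The instance contains the following points.

| Point | Position | Copies |
|---|---|---|
| edge point, for $uv\in E$ | $p_{uv}=a(e_u+e_v)$ | $1$ |
| pin of $w$, for each $u\ne w$ | $h_{wu}=c_w+(xe_w-ae_u)/D$ | $M$ |
| head of $w$ | $s_w=(x+1)e_w$ | $M'-\deg w$ |

The covering target is $t=k\big(M'+(\nu-1)M\big)$. The heads will force each ball to choose a vertex, and the pins will limit how far the ball can move.

**Lemma 6.** *If $G$ has an independent set of size $k$, then $r_{opt}\le1$. If every $k$ vertices of $G$ span more than $2\ell^2k$ edges, then $r_{opt}>\lambda$.*

*Proof.* The ball $\mathbb B(c_w,1)$ contains the head of $w$, the pins of $w$, and the points of all edges at $w$. These are $M'+(\nu-1)M$ points. For the vertices of an independent set, these collections are disjoint. This proves the first claim.

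For the second claim, suppose that $k$ balls of radius $\lambda$ cover at least $t$ points.

**Each ball chooses a vertex.** The head $s_w$ has nonpositive inner product with every head or pin of another vertex. Each such point has squared norm at least $x^2+2x^2/D+1$. Its squared distance from $s_w$ is therefore at least
$$
(x+1)^2+x^2+\frac{2x^2}{\sqrt{x^2+1}}+1>8.7>(2\lambda_c)^2,
$$
where we used $x>1.16$ and (2). So a ball containing $s_w$ contains no head or pin of another vertex.

If fewer than $k$ distinct heads are covered, the number of covered points is at most
$$
(k-1)M'+\nu(\nu-1)M+|E|<kM'\le t .
$$
Thus the balls correspond to a set $U$ of $k$ distinct vertices, one head per ball. If some ball misses a pin of its own vertex, at most $t-M+|E|<t$ points are covered. Hence the ball of each $w\in U$ contains $s_w$ and all the pins $h_{wu}$.

**Each ball covers few other edges.** Let $\mathbb B(y,\lambda)$ be the ball of $w$. Suppose it contains the points of $\ell$ edges that avoid $w$ and form a star or a matching. Let $\mu$ be the centroid of these points, and let $\sigma^2$ be their mean squared distance from $\mu$. Then $\lambda^2\ge\|y-\mu\|^2+\sigma^2$.

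- For a star with center $u$, we have $\sigma^2=a^2(1-1/\ell)$ and $\|h_{wu}-\mu\|\ge D+1$. Put $\Delta=D$.
- For a matching, we have $\sigma^2=2a^2(1-1/\ell)$ and $\|s_w-\mu\|\ge x+1$. Put $\Delta=x$.

In both cases $\|y-\mu\|\ge\Delta+1-\lambda>\Delta-\theta>0$. By (7), we also have $\sigma^2\ge1+2xa-\Delta^2-2/\ell$. Using $\Delta\le D$ and (7) again,
$$
\lambda^2\ge1+\theta^2+2(xa-\theta\Delta)-\frac2\ell\ge\lambda_c^2-\frac2\ell .
$$
This contradicts the choice of $\ell$.

A graph with neither a star nor a matching of $\ell$ edges has at most $2\ell^2$ edges, because the endpoints of a maximal matching meet every edge. The ball of $w$ therefore covers at most $2\ell^2$ edges that avoid $w$.

**Counting.** Let $e(U)$ be the number of edges spanned by $U$. Exactly $\sum_{w\in U}\deg w-e(U)$ edges meet $U$. Adding the heads, the pins and the other covered edges, we find that at most $t-e(U)+2\ell^2k$ points are covered. Hence $e(U)\le2\ell^2k$, contrary to the hypothesis. ∎

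*Proof (of Theorem 2).* Deciding whether a graph $G_0$ has an independent set of size $\kappa$ is W[1]-hard (Downey and Fellows, 1995). We may assume that $G_0$ has more than $\kappa$ vertices.

**$k$-center.** Put $b=2\ell^2\kappa+1$ and $k=\kappa b$. Form $G$ by replacing each vertex of $G_0$ with $b$ nonadjacent copies, and each edge with a complete bipartite graph. An independent set of size $\kappa$ in $G_0$ gives one of size $k$ in $G$.

Suppose $G_0$ has no such set. Consider any $k$ vertices of $G$, and let $\alpha_v$ be the fraction of the copies of $v$ among them. They span $b^2\sum_{uv\in E(G_0)}\alpha_u\alpha_v$ edges, where $0\le\alpha_v\le1$ and $\sum_v\alpha_v=\kappa$. This expression is concave along any transfer of mass between two coordinates. We can therefore round $\alpha$ to a $0/1$ vector with the same sum without increasing it. So the $k$ vertices span at least $b^2>2\ell^2k$ edges.

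By Lemma 6, it is W[1]-hard to distinguish $r_{opt}\le1$ from $r_{opt}>\lambda$.

**$k$-supplier.** Use $G_0$ itself, with $\nu$ vertices and $k=\kappa$. Now take $a=\lambda_s/2$ and $x=\sqrt2\,a$, so that $(x-a)^2+a^2=1$. Let $F$ consist of the points $c_w=xe_w$. Let $P$ consist of the edge points and $\nu-\deg w$ copies of each $c_w$, and put $t=k\nu$.

The center $c_w$ is at distance $1$ from the points of its own edges. It is at distance exactly $\lambda_s$ from all other edge points and all other centers. Hence, at any radius in $[1,\lambda_s)$, a set of $k$ centers covers $t$ points if and only if the corresponding vertices are independent. This gives a gap of $\lambda_s$.

**The dimension.** Apply Lemma 1 to $P$, or to $P\cup F$ for $k$-supplier, with an arbitrarily small fixed distortion. By part 3 of Lemma 2, the enclosing radius of every subset is preserved within the same factor. Rounding the coordinates to rationals also costs arbitrarily little. Since $\lambda<\lambda_c$ was arbitrary, both claims follow. ∎

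**Remark 2 (the exponent of $n$).** Chalermsook et al. (2017) proved the following under Gap-ETH. There is an $\eta>0$ such that, for all sufficiently large constants $k\ge s$, no $O(\nu^{\eta s})$-time algorithm distinguishes independence number at least $k$ from independence number less than $s$.

Take $k=(4\ell^2+2)s$. In the second case, Turán's theorem shows that every $k$ vertices span at least $k(k/s-1)/2>2\ell^2k$ edges. Lemma 6 then excludes time $f(k)\,n^{o(k)}$ for every fixed ratio below $\lambda_c$. In that range, the $n^{O(k)}$ enumeration of coresets has the optimal exponent up to a constant factor.

### 4.1 The Limit of Dimension Reduction and Recovery

A *reduction and recovery scheme with loss $\alpha$* consists of two FPT-time procedures. The first maps an instance of $k$-center clustering with outliers to another such instance, with the same $k$, in dimension $\tilde d$. The second turns any $\lambda$-approximate solution of the new instance into an $\alpha\lambda$-approximate solution of the original. Both procedures may inspect the entire input, so this definition includes schemes based on PCA or feature selection.

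**Corollary 1.** *Unless FPT = W[1], no scheme has constant loss $\alpha<\lambda_c$ and target dimension $\tilde d=o(\log n)$.*

As usual, the rate in $o(\cdot)$ is assumed computable. For randomized schemes, the assumption is that W[1] has no randomized FPT algorithms.

*Proof.* We show that the reduced instance has an FPT-time $(1+\epsilon)^2$-approximation for every fixed $\epsilon>0$. For small $\epsilon$, recovery then contradicts Theorem 2.

Construct $F$ for the reduced instance, guess the optimal radius for centers in $F$, and rescale it to $1$. Let $F'$ be a maximal $\epsilon$-separated subset of $F$. Some $k$ balls of radius $1+\epsilon$ centered in $F'$ meet the covering target. We maximize the coverage of such balls exactly, by branching.

Let $c\in F'$ cover the largest number of currently uncovered points. Some optimal completion uses a center within distance $2+2\epsilon$ of $c$. Indeed, if an optimal completion has no such center, its balls are disjoint from the ball around $c$, and exchanging one of them for that ball loses nothing.

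By a volume bound, there are $(O(1/\epsilon))^{\tilde d}$ such centers. Branching on them for $k$ steps gives $2^{O_\epsilon(k\tilde d)}$ cases. When $\tilde d=o(\log n)$, this is at most $f(k)\,n$. ∎

## 5 Future Work

The constant $C(\epsilon)$ comes from a compactness argument, so Algorithm 1 establishes the threshold but is not yet a practical method. A quantitative version of Lemma 4 would be the first step toward one. Two neighboring thresholds remain open: the one for $k+1$ centers, which is at most $(1+\sqrt2)/2$, and the one for centers restricted to the input points, which is at most $\sqrt{2+\sqrt2}$.
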